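\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Su}{\mathcal{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}

\title{On Superposition Coding for the Additive Wyner-Ziv Problem:\\ Optimality to Within $O(1)$ Bits at Regular Distortions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The Wyner-Ziv bound of the doubly symmetric binary source can be approached by quantizing onto the sum of two independent codes and sending the index of one summand. We show that this superposition scheme is optimal in a much finer sense. In our model the side information is uniform on a finite abelian group, the source differs from it by memoryless noise with a positive, nonuniform law, and the Hamming distortion may exceed $D$ with a fixed probability $\epsilon$. We call $D$ regular if the Lagrangian form of the Wyner-Ziv problem is solved only by an additive test channel whose output is the reconstruction. All small $D>0$ are regular; in the binary case, so is every positive $D$ below the time-sharing point. At a regular $D$, the best code of length $n$, of any structure, needs $nR+\sqrt{nV}\,\Phi^{-1}(1-\epsilon)+\frac{\chi}{2}\log n+O(1)$ nats, with an explicit $\chi\in\{0,1\}$. Two independently drawn codes attain this length.
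\end{abstract}

\section{Introduction}
A sensor or a video encoder often has to describe its data to a receiver that already holds a correlated signal. Wyner and Ziv \cite{wz} found the smallest rate at which this can be done with a given distortion when the block length $n$ tends to infinity. In the binary and Gaussian cases their bound can be reached with nested codes \cite{zse}. Cappellari \cite{cap}, adapting a scheme for the dirty paper channel \cite{bbcs}, showed that nesting can be replaced by the \emph{superposition} of two \emph{independent} codes. His analysis gives the message length up to $o(n)$.

The behavior at finite length has since been studied for unrestricted codes. Achievable terms of order $\sqrt n$ were obtained in \cite{wkt,la,ll}. Zhou \cite{zhou} recently determined the exact coefficient of $\sqrt n$ for a broad class of discrete sources, which gives the optimal message length up to $o(\sqrt n)$.

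In this paper we determine the optimal length up to $O(1)$, and we show that superposition attains it. We work in the additive model of \cite{cap}, with positive and nonuniform noise. The converse requires the distortion level to be \emph{regular}, in a sense defined below. For binary sources this covers the whole open interval on which no time sharing is needed. The coefficient of $\log n$ turns out to be $0$ or $1/2$, according to whether or not the best quantization noise is uniform over the nonzero symbols. We know of no earlier determination of this coefficient at positive distortion with informative side information. The time-sharing range and the Gaussian case are not settled here.

Several of our tools are borrowed. The coding theorem uses the random coding union bound of \cite{ppv}, and its decoder favors early codewords in the spirit of \cite{la}. The converse starts from a change of measure of the kind used in \cite{kv} and from the sequential posteriors that underlie the converse of \cite{wz}. Posterior decompositions and martingales are also central to \cite{zhou}. Splitting a sum into a forward and a backward martingale goes back to \cite{lz}, and reverse hypercontractivity was applied to converses in \cite{lhv}. Our main device is to run the given decoder on three versions of the side information, and to show that successful runs can disagree only at a cost in message length.

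Section \ref{s:review} recalls the superposition scheme. Section \ref{s:main} proves the coding theorem and the converse, and then evaluates them for binary and nonbinary sources. Section \ref{s:issues} comments on code design, and Section \ref{s:concl} concludes.

\section{Superposition Coding at Infinite Length}\label{s:review}
Let $\G$ be an abelian group with $q\ge2$ elements. Each source letter is the sum of a side-information letter, uniform on $\G$, and an independent noise letter with law $p$. For blocks of $n$ independent letters we write
\begin{equation}
X=Y+Z\;.\nonumber
\end{equation}
Equivalently, $X$ is uniform and independent of $Z$, and $Y=X-Z$. Put $w(e)=1$ for $e\ne0$ and $w(0)=0$, and let $|e|=\sum_iw(e_i)$ for a block $e$. Logarithms are natural.

A code with $M$ messages consists of an encoder $f$ and a decoder $g$. It \emph{succeeds} if $|g(f(X),Y)-X|\le nD$. Let $M^*(n,\epsilon)$ be the least $M$ for which some code succeeds with probability at least $1-\epsilon$.

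A \emph{superposition code} uses two codebooks $\mathcal C_0,\mathcal C_1\subset\G^n$. The encoder finds a sum $c_0+c_1$ close to $X$ and sends only the index of $c_1$. If $E=c_0+c_1-X$ is the quantization error, then
\begin{equation}
Y-c_1=c_0-(Z+E)\;,\nonumber
\end{equation}
so the decoder can recover $c_0$ by channel decoding and output $c_0+c_1$. Suppose that the letters of $E$ follow a law $d$. Covering calls for a total rate of $\log q-H(d)$, while $\mathcal C_0$ can be decoded up to the rate $\log q-H(p*d)$. The transmitted rate is therefore
\begin{equation}
F(d)=H(p*d)-H(d)\;.\nonumber
\end{equation}
In \cite{cap} this rate is obtained for the law $d$ that spreads mass $D$ evenly over the nonzero symbols. For $q=2$ it is the Wyner-Ziv bound up to a distortion $D'$, beyond which time sharing takes over.

\section{Superposition Coding at Finite Length}\label{s:main}
Throughout, $p$ is positive and nonuniform, and $0<D<1-1/q$. The function $F$ is strictly convex, because convolution with a positive law strictly reduces relative entropy. From now on $d$ is its minimizer subject to $d(0)=1-D$. This law is positive, since $H(p*d)$ is smooth and $H(d)$ has infinite slope at the boundary. Define
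\begin{equation}
R=F(d),\qquad r=p*d,\qquad \theta(e)=-\sum_zp(z)\log r(z+e),\qquad \ell(z,e)=-\log r(z+e)-\theta(e)\;.\nonumber
\end{equation}
Thus $\ell(\cdot,e)$ has mean zero under $p$. Stationarity of $d$ gives a multiplier $\lambda$ such that, with $\Psi_0=R+\lambda D$,
\begin{equation}
\log d(e)=\Psi_0-\theta(e)-\lambda w(e),\qquad\text{and so}\qquad
\log\frac{d(e)}{r(z+e)}=\Psi_0+\ell(z,e)-\lambda w(e)\;.\label{e:kkt}
\end{equation}
Since $F$ vanishes only at the uniform law, convexity gives $\lambda(1-1/q-D)\ge R>0$. Hence $\lambda>0$. Let
\begin{equation}
v(e)=\sum_zp(z)\ell(z,e)^2,\qquad V=\sum_ed(e)v(e),\qquad
\chi=\begin{cases}0&\text{if $d$ is constant on $\G\setminus\{0\}$,}\\1&\text{otherwise,}\end{cases}\nonumber
\end{equation}
and put $\sigma(e)=(\sum_iv(e_i))^{1/2}$ for a block $e$. By (\ref{e:kkt}), $\chi=0$ exactly when $\theta$ is constant on $\G\setminus\{0\}$.

The law $r$ is not uniform. If it were, $\theta$ would be constant and $d$ would be a proper mixture of the point mass at zero and the uniform law, which would force $p$ to be uniform. Consequently every $v(e)$ is positive.

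We write $\Phi$ for the standard normal distribution function. Fix $t_0>0$, let $|t|\le t_0$, and put
\begin{equation}
\tau=t\sqrt{nV},\qquad M_t=n^{\chi/2}e^{nR+\tau}\;.\nonumber
\end{equation}
The positive constants $c,C$ depend only on $p,D,t_0$ and may change from line to line. The length $n$ is large, and $I$ denotes an arbitrary interval of length one.

\begin{lemma}\label{l:local}
Let $\xi_1,\dots,\xi_k$ be independent variables on $\G$ whose point probabilities are all at least $c$.
\begin{enumerate}
\item[(a)] If $|\phi_i|\le C$ and $\max\phi_i-\min\phi_i\ge c$, then $\Pb(\sum_i\phi_i(\xi_i)\in I)\le C/\sqrt{k+1}$.
\item[(b)] If $k=n$ and $|\theta_i-\theta|\le C/\sqrt n$, then $\Pb(|\xi|=a,\ \sum_i\theta_i(\xi_i)\in I)\le Cn^{-(1+\chi)/2}$ for every $a$.
\end{enumerate}
\end{lemma}

\emph{Proof}: Part (a) follows from the Berry-Esseen theorem. It gives $\Pb(|\xi|=a)\le C/\sqrt n$, which is (b) for $\chi=0$. Let $\chi=1$. If $a\le\Ex|\xi|/2$, then $\Pb(|\xi|=a)$ is exponentially small. Otherwise condition on the support of $\xi$. The sum then has $a\ge cn$ independent bounded terms with variances at least $c$, and Berry-Esseen supplies a second factor $C/\sqrt n$. \hfill$\square$

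The coding theorem needs no further assumption on $D$.

\begin{theorem}\label{t:ach}
There is a superposition scheme with $M=\lceil M_t\rceil$ messages, in which all codewords of $\mathcal C_0$ and $\mathcal C_1$ are drawn independently and uniformly, whose average success probability is at least $\Phi(t)-C/\sqrt n$.
\end{theorem}

\emph{Proof}: We first choose the admissible quantization errors. For a large constant $C_0$, let $\mathcal E$ be the set of blocks whose symbol counts $n_e$ satisfy
\begin{equation}
n-n_0=\lfloor nD\rfloor,\qquad |n_e-nd(e)|\le C_0\sqrt n,\qquad \Big|\sum_en_e\theta(e)-nH(r)\Big|\le C_0\;.\nonumber
\end{equation}
There are at least $cn^{(q-2-\chi)/2}$ such types. Indeed, if $\chi=0$, the last condition follows from the first, and $q-2$ counts can be chosen freely within $\sqrt n$ of their means. If $\chi=1$, reserve two nonzero symbols with different values of $\theta$. Choose the counts of the other $q-3$ nonzero symbols freely in the same way, and adjust the two reserved counts by $O(\sqrt n)$ to meet the first and last conditions.

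By Stirling's formula each of these type classes has $d^n$-probability at least $cn^{-(q-1)/2}$. By (\ref{e:kkt}), $\log d^n(e)=-nH(d)+O(1)$ on $\mathcal E$. Hence
\begin{equation}
cn^{-(1+\chi)/2}e^{nH(d)}\le|\mathcal E|\le Ce^{nH(d)}\;.\label{e:size}
\end{equation}
Moreover $\sigma(e)=\sqrt{nV}+O(1)$ on $\mathcal E$.

Put $\omega_0=M|\mathcal E|q^{-n}$, which is exponentially small because $H(r)<\log q$, and let $k_0=\lceil1/\omega_0\rceil$. Draw $nk_0$ codewords $c_0(a)$ and $M$ codewords $c_1(m)$. The encoder takes the \emph{smallest} $a$ such that $E=c_0(a)+c_1(m)-X$ lies in $\mathcal E$ for some $m$, and sends the smallest such $m$. The decoder outputs $c_0(a')+c_1(m)$, where $a'$ maximizes
\begin{equation}
\lceil a'/k_0\rceil^{-2}\;r^n\big(c_0(a')+c_1(m)-Y\big)\;.\label{e:metric}
\end{equation}

Given $X$ and $\mathcal C_1$, the indices $a$ qualify independently, each with probability $\omega=|\mathcal E-\mathcal C_1|q^{-n}\le\omega_0$. We have $\Ex\omega=1-(1-|\mathcal E|q^{-n})^M\ge\omega_0-\omega_0^2/2$, so Markov's inequality gives $\Pb(\omega<\omega_0/2)\le\omega_0$. Fix $\mathcal C_1$ with $\omega\ge\omega_0/2$. None of the first $jk_0$ indices qualifies with probability at most $e^{-j/2}$. Thus encoding fails with probability at most $e^{-n/2}$, and $j=\lceil a/k_0\rceil$ has bounded mean.

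For every $\gamma>0$, Lemma \ref{l:local}(a) and a geometric sum give
\begin{equation}
\#\{s:r^n(s)\ge\gamma\}=\Ex_{S\sim r^n}\big[1/r^n(S);\,r^n(S)\ge\gamma\big]\le\frac{C}{\gamma\sqrt n}\;.\nonumber
\end{equation}
Given $X,Z,a$ and $c_0(a)$, every other codeword of $\mathcal C_0$ has point probabilities at most $q^{-n}/(1-\omega)\le2q^{-n}$. The weights in (\ref{e:metric}) sum to at most $2k_0$. With $N_0=\sum_i\ell(Z_i,E_i)$, the probability that another index ties with or beats $a$ is therefore at most
\begin{equation}
\frac{Ck_0j^2q^{-n}}{\sqrt n\;r^n(Z+E)}\le Cj^2e^{N_0-\tau}\;.\nonumber
\end{equation}
Here we used (\ref{e:size}) and $-\log r^n(Z+E)\le N_0+nH(r)+C_0$.

The noise $Z$ is independent of $(a,E)$. Put $\tau'=\tau-\log(Cj^2)$. Given $(a,E)$, Lemma \ref{l:local}(a) and Berry-Esseen yield
\begin{equation}
\Ex\min\{1,e^{N_0-\tau'}\}\le\Pb(N_0>\tau')+\frac C{\sqrt n}\le1-\Phi(t)+\frac{C(1+\log j)}{\sqrt n}\;.\nonumber
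\end{equation}
Averaging over $j$ completes the proof. \hfill$\square$

We turn to arbitrary codes. Given a law $\pi$ on $\G$, let $\mathsf X\sim\pi$ be a single letter and $\mathsf Y=\mathsf X-\mathsf Z$, with $\mathsf Z\sim p$ independent. Write $\pi^y(x)\propto\pi(x)p(x-y)$ for the posterior. The Lagrangian of the Wyner-Ziv problem is an average, over the values of the auxiliary variable, of
\begin{equation}
\Psi(\pi)=\min_{\phi:\G\to\G}\Psi_\phi(\pi),\qquad
\Psi_\phi(\pi)=H(\mathsf Y)-H(\mathsf X)+\lambda\Pb(\phi(\mathsf Y)\ne\mathsf X)\;.\nonumber
\end{equation}
For the constant rule $\phi\equiv u$, (\ref{e:kkt}) shows that the unique minimizer of $\Psi_\phi$ is $\pi_u(x)=d(u-x)$, with value $\Psi_0$. We call $D$ \emph{regular} if
\begin{equation}
\Psi(\pi)>\Psi_0\qquad\text{for every }\pi\notin\{\pi_u:u\in\G\}\;.\label{e:reg}
\end{equation}
In words, $R$ is the Wyner-Ziv bound and no other test channel ties with the additive one.

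Regularity implies that $u$ is the only mode of $\pi_u^y$, for every $y$. Indeed, $\Psi\ge\Psi_0$ by continuity. If $\phi$ is optimal at $\pi_u$, then the interior point $\pi_u$ minimizes both $\Psi_\phi$ and the functional of the constant rule $u$, with the same value. Their difference is linear in $\pi$, so it vanishes identically. Evaluating it at the point mass at $u$ gives $\phi\equiv u$.

By compactness, there are then $c_0\in(0,1/2]$ and disjoint open neighborhoods $\mathcal N_u$ of the laws $\pi_u$ such that
\begin{align}
\pi^y(u)&\ge\pi^y(u')+2c_0&&\text{for $\pi\in\mathcal N_u$, all $y$ and all $u'\ne u$,}\label{e:mode}\\
\Psi(\pi)&\ge\Psi_0+3c_0&&\text{for }\pi\notin\textstyle\bigcup_u\mathcal N_u\;.\label{e:gap}
\end{align}

\begin{lemma}\label{l:split}
For any law $\pi$, every function $G(x,y)$ can be written as $G=\Ex G(\mathsf X,\mathsf Y)+\alpha+\beta$, where $\sum_zp(z)\alpha(x,x-z)=0$ for all $x$ and $\sum_x\pi^y(x)\beta(x,y)=0$ for all $y$. Moreover $|\alpha|,|\beta|\le C\max|G|$, uniformly in $\pi$.
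\end{lemma}

\emph{Proof}: Start from $G_0=G-\Ex G$. Obtain $G_{k+1}$ by averaging $G_k$ over $y$ given $x$ when $k$ is even, and over $x$ given $y$ when $k$ is odd. All $G_k$ have mean zero, and no step increases the oscillation. Averaging a function of $y$ given $x$ multiplies its oscillation by at most $1-q\min p<1$. So $G_k\to0$ geometrically. Let $\alpha$ and $\beta$ be the sums of $G_k-G_{k+1}$ over even and odd $k$, respectively. \hfill$\square$

\begin{theorem}\label{t:conv}
If $D$ is regular, every code with $M\le M_t$ messages succeeds with probability at most $\Phi(t)+C/\sqrt n$.
\end{theorem}

\emph{Proof}: By conditioning on any randomness of the code, we may assume that $f$ and $g$ are deterministic. Let $W=f(X)$. The reconstruction error now depends on $Z$, so the analogue of $N_0$ is not a sum of independent terms. We replace that error by the one the decoder makes on independent side information.

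\medskip\noindent\emph{Step 1: three runs of the decoder.} Let $\eta\in(0,1/4]$ be a small constant, to be fixed in Step 5. Until then $c,C$ do not depend on $\eta$, whereas $c_\eta,C_\eta$ may. Take independent copies $Z',\tilde Z$ of $Z$. Independently, put each index in a set $A$ with probability $\eta$, and let $B$ be the complement of $A$. Let $Z''$ equal $\tilde Z$ on $A$ and $Z$ on $B$. With $Y'=X-Z'$ and $Y''=X-Z''$, define
\begin{equation}
U=g(W,Y),\qquad U'=g(W,Y'),\qquad U''=g(W,Y'')\;.\nonumber
\end{equation}
The errors are $E=U-X$, $E'=U'-X$ and $E''=U''-X$. The corresponding success events are $\Su,\Su',\Su''$, and $\Su^*$ is their intersection. Put
\begin{equation}
N=\sum_i\ell(Z_i,E'_i),\qquad K=|U-U'|\;.\nonumber
\end{equation}
Given $(X,Z')$, the terms of $N$ are independent and centered, with total variance $\sigma(E')^2$. In particular $\Pb(N\in I)\le C/\sqrt n$.

Call a random variable $\zeta$ \emph{tame} if
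\begin{equation}
\Pb(N\in I,\ \zeta\ge s)\le C_\eta e^{-c_\eta s}/\sqrt n\qquad\text{for all $I$ and all $s\ge0$.}\nonumber
\end{equation}
Constants are tame, as are positive parts, positive multiples and finite sums of tame variables. Below, $\zeta$ denotes a nonnegative tame variable that may change from line to line. We use two criteria.
\begin{enumerate}
\item[(T1)] A function of $(X,Z',\tilde Z,A,Z_B)$ with an exponential upper tail is tame. Given these variables, Lemma \ref{l:local}(a) bounds the probability of $N\in I$ by $C(|A|+1)^{-1/2}$. The claim follows from Cauchy-Schwarz and $\Ex(|A|+1)^{-1}\le1/(\eta n)$.
\item[(T2)] A variable with a uniform exponential upper tail given $(X,Z,Z')$ is tame, since these variables determine $N$.
\end{enumerate}

\medskip\noindent\emph{Step 2: a counting bound.} Let the observation $\Omega$ be either $Y$ or $(Y,Y')$. In the two cases define laws $\nu_i$ on $\G$ by
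\begin{equation}
\nu_i(x)\propto d(U_i-x)p(x-Y_i)\qquad\text{or}\qquad\nu_i(x)\propto d(U_i-x)p(x-Y_i)p(x-Y'_i)\;.\nonumber
\end{equation}
Let $\bar\mu_i$ be laws determined by $(W,\Omega)$ with $\bar\mu_i/\nu_i=1+O(n^{-1/2})$ uniformly. Except in Step 6 we take $\bar\mu_i=\nu_i$.

Visit the indices of $A$ first and those of $B$ afterwards, each in increasing order. Consider laws $\mu_i\ge c$ and a set $\K$ such that $\mu_i=\bar\mu_i$ for $i\notin\K$. Assume that $\mu_i$ and the event $\{i\in\K\}$ are functions of $(W,\Omega,A,\tilde Z)$ and of the source letters visited before $i$, defined for all values of these arguments. We claim that
\begin{equation}
\Upsilon:=\sum_i\Big[\ell(Z_i,E_i)+\log\frac{\mu_i(X_i)}{\nu_i(X_i)}\Big]+\lambda(nD-|E|)
\;\le\;\tau+\eta|\K|+\eta\big|nD-|E|\big|+\zeta\;.\label{e:count}
\end{equation}

Fix $(A,\tilde Z)$. For any message $m$, evaluate all the above quantities at $W=m$, and let $\mu(x|m,o)=\prod_i\mu_i(x_i)$, which is a probability law in $x$. By (\ref{e:kkt}),
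\begin{equation}
\Pb(X=x,\Omega=o)=\rho_m(o)\,\mu(x|m,o)\,e^{-nR-\Upsilon}\;,\nonumber
\end{equation}
where $\rho_m(y)=q^{-n}$ in the first case and $\rho_m(y,y')=q^{-n}\prod_i\sum_x\pi_{u_i}^{y_i}(x)p(x-y'_i)$ in the second. Since $u=g(m,y)$ does not depend on $y'$, $\rho_m$ is a probability law in both cases. Put $\Xi=\Upsilon-\tau-\eta|\K|-\eta|nD-|E||$. Summing over $m$ and dropping the condition $f(x)=m$ gives
\begin{equation}
\Pb(\Xi\ge s)\le Me^{-nR}\max_{m,o}\Ex_\mu[e^{-\Upsilon};\,\Xi\ge s]\;.\nonumber
\end{equation}

Split the last expectation into cells according to $k=|\K|$, $a=|E|$ and $b=\lfloor\Xi-s\rfloor\ge0$. On a cell, $e^{-\Upsilon}\le\exp(-\tau-s-\eta k-\eta|nD-a|-b)$. To bound the probability of the cell, draw $\bar X$ from the product law $\prod_i\bar\mu_i$. Generate $X\sim\mu$ by copying $\bar X_i$ when $i\notin\K$ and drawing afresh from $\mu_i$ otherwise. Let $\bar E=u-\bar X$ and $\theta_i(e)=\theta(e)-\log(\bar\mu_i/\nu_i)(u_i-e)$. On the cell, $|\bar E|$ is within $k$ of $a$, and
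\begin{equation}
\Upsilon=-\sum_i\log r(u_i-y_i)-\sum_i\theta_i(\bar E_i)+\lambda(nD-a)+O(k)\;.\nonumber
\end{equation}
The first sum is fixed by $(m,o)$, and $\Upsilon$ lies in a fixed unit interval. So $\sum_i\theta_i(\bar E_i)$ lies in a fixed interval of length $C(k+1)$. By Lemma \ref{l:local}(b), the cell has probability at most $C(k+1)^2n^{-(1+\chi)/2}$. Summing over $k,a,b$ and using $M\le M_t$, we get $\Pb(\Xi\ge s)\le C_\eta e^{-s}/\sqrt n$. This proves (\ref{e:count}).

\medskip\noindent\emph{Step 3: labels and martingales.} For $i\in B$, let $P_i$ be the conditional law of $X_i$ given $W$, $A$, the source letters visited before $i$, and $(Y_j)_{j\in B,\,j>i}$. Define it arbitrarily when the conditioning has probability zero. Set $L_i=u$ if $P_i\in\mathcal N_u$, and $L_i=\star$ if there is no such $u$. Let
\begin{gather}
\J_1=\{i\in B:L_i\ne U''_i\},\qquad \J_2=\{i\in B:L_i=U''_i\ne U_i\},\qquad \J=\J_1\cup\J_2\;,\nonumber\\
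\J'=\{i\in B:L_i\ne U'_i\},\qquad Q=|\J|+K\;.\nonumber
\end{gather}
On $B\setminus\J$ we have $L_i=U''_i=U_i$, so $|\J'|\le Q$.

We use two filtrations indexed by $i\in B$. The \emph{forward} one is generated by $W,A,\tilde Z,Y_B$ and the source letters visited before $i$. It determines $P_i$ and $U''$. Given it, $X_i$ has law $P_i^{Y_i}$, because the earlier letters of $Y_B$ add only independent noise. The \emph{backward} one, traversed in decreasing order of $i$, is generated by $X,Z',A$ and $(Z_j)_{j\in B,\,j>i}$. It determines $P_i$ and $U'$. Given it, $Z_i$ has law $p$.

Call $\xi_i$ \emph{forward terms} if they are forward martingale differences, bounded by $C$ and vanishing off $\J_1$. Call them \emph{backward terms} if they are backward martingale differences, bounded by $C$ and vanishing off $\J'$. In either case
\begin{equation}
\sum_{i\in B}\xi_i\ge-\eta Q-\zeta\;.\label{e:mart}
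\end{equation}
Indeed, $\J_1$ is predictable in the forward filtration. For $\delta=2\eta/C^2$, Hoeffding's lemma therefore gives $\Ex\exp(-\delta\sum_i\xi_i-\delta\eta|\J_1|)\le1$, and (T1) applies. The backward case is the same with $\J'$.

Let $K_A$ count the indices in $A$ at which $U,U',U''$ are not all equal. If a set $\mathcal D$ is independent of $A$, then $\Ex[2^{|\mathcal D\cap A|}\mid\mathcal D]=(1+\eta)^{|\mathcal D|}\le2^{2\eta|\mathcal D|}$. Hence $|\mathcal D\cap A|-2\eta|\mathcal D|$ has an exponential upper tail. It is tame for $\mathcal D=\{i:U_i\ne U'_i\}$, by (T2). It is also tame for $\mathcal D=\{i:U''_i\ne U'_i\}$, by (T1), since $(X,Z',Z'')$ is independent of $A$. The latter set has at most $K+|\J|+K_A$ elements. So $K_A\le2\eta(2K+|\J|+K_A)+\zeta$, and
\begin{equation}
K_A\le8\eta Q+\zeta\;.\label{e:thin}
\end{equation}

\medskip\noindent\emph{Step 4: the cost of $\J$.} Take $\Omega=Y$. By (\ref{e:kkt}), in this case $\Upsilon=\sum_i\log[\mu_i(X_i)/p(Z_i)]-nR$. Start from the laws
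\begin{equation}
\mu_i^0=\begin{cases}\nu_i,&i\in A,\\ \pi_{L_i}^{Y_i},&i\in B,\ L_i\ne\star,\\ e^{-c_0}P_i^{Y_i}+(1-e^{-c_0})/q,&i\in B,\ L_i=\star.\end{cases}\nonumber
\end{equation}
With these laws $\Upsilon$ would equal $N+\lambda(nD-|E''|)+\sum_iT_i$, where
\begin{equation}
T_i=\Big[\log\frac{\mu^0_i(X_i)}{p(Z_i)}+\lambda w(E''_i)\Big]-\Psi_0-\ell(Z_i,E'_i)\;.\label{e:T}
\end{equation}
There are three cases.
\begin{itemize}
\item If $i\in A$, then $T_i$ is bounded, and by (\ref{e:kkt}) it vanishes when $U_i=U'_i=U''_i$. These indices contribute at least $-CK_A$.
\item If $L_i=u\in\G$, then (\ref{e:kkt}) gives
\begin{equation}
T_i=[\ell(Z_i,u-X_i)-\ell(Z_i,E'_i)]+\lambda[w(E''_i)-w(u-X_i)]\;.\nonumber
\end{equation}
The first bracket is a backward term. The second vanishes off $\J_1$. On $\J_1$ its forward conditional mean is at least $2c_0$, by (\ref{e:mode}).
\item If $L_i=\star$, then $i\in\J_1\cap\J'$, and $-\ell(Z_i,E'_i)$ is a backward term. The bracket in (\ref{e:T}) has forward conditional mean at least $G_{P_i}(Y_i)-c_0$, where
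\begin{equation}
G_\pi(y)=\sum_x\pi^y(x)\log\frac{\pi^y(x)}{p(x-y)}+\lambda\big(1-\max_x\pi^y(x)\big)\;.\nonumber
\end{equation}
This function is bounded uniformly in $\pi$, and $\Ex G_\pi(\mathsf Y)=\Psi(\pi)$. By Lemma \ref{l:split}, $G_{P_i}(Y_i)$ is $\Psi(P_i)$ plus a backward term $\alpha(X_i,Y_i)$ and a forward term $\beta(X_i,Y_i)$. By (\ref{e:gap}), $\Psi(P_i)-c_0-\Psi_0\ge2c_0$.
\end{itemize}
Put $\kappa=c_0\min(\lambda,1)$. Collecting the forward and backward terms and using (\ref{e:mart}) and (\ref{e:thin}), we obtain
\begin{equation}
\sum_iT_i\ge2\kappa|\J_1|-C\eta Q-\zeta\;.\nonumber
\end{equation}

Now let $\Delta_i(x)=w(U_i-x)-w(U''_i-x)$. Take $\mu_i\propto\mu_i^0e^{-\kappa\Delta_i}$ on $\J_2$, and $\mu_i=\mu_i^0$ elsewhere. On $\J_2$, (\ref{e:mode}) shows that $\Delta_i$ has mean at least $2c_0$ under $\mu^0_i$. The normalizing constant is thus at most $1-2\kappa c_0+\kappa^2\le e^{-\kappa c_0}$. Also $\sum_{i\in\J_2}\Delta_i(X_i)\le|E|-|E''|+|\J_1|+K_A$. Therefore
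\begin{equation}
\Upsilon\ge N+(\lambda-\kappa)(nD-|E''|)+\kappa(nD-|E|)+\kappa|\J_1|+\kappa c_0|\J_2|-C\eta Q-\zeta\;.\nonumber
\end{equation}
These laws meet the conditions of Step 2 with $\K=\J$. For $\eta\le\kappa$, (\ref{e:count}) yields
\begin{equation}
N-\tau+c|\J|\le C\eta Q+\zeta\qquad\text{on }\Su^*.\label{e:first}
\end{equation}

\medskip\noindent\emph{Step 5: the cost of $K$.} Take $\Omega=(Y,Y')$ and $\K=\{i:U_i\ne U'_i\}$. For each triple $(u,u',y')$, apply Lemma \ref{l:split} with the law $\pi_u^{y'}$ to the function $w(u'-x)-w(u-x)$. Call the resulting parts $\alpha_{u,u',y'}$ and $\beta_{u,u',y'}$. They vanish if $u=u'$. If $u\ne u'$, the mean of the function is at least $2c_0$, by (\ref{e:mode}).

Let $\beta_i(x)=\beta_{U_i,U'_i,Y'_i}(x,Y_i)$, which has mean zero under $\nu_i$, and put $\mu_i=\nu_i(1-\kappa'\beta_i)$. Choose the constant $\kappa'\in(0,\lambda/2]$ so small that $|\kappa'\beta_i|\le1/2$ and $\log(1-\kappa'\beta_i)\ge-\kappa'\beta_i-\kappa'c_0$. Substituting the decomposition for $\beta_i$ gives
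\begin{equation}
\Upsilon\ge N+\kappa'c_0K+(\lambda-\kappa')(nD-|E|)+\kappa'(nD-|E'|)+\sum_i\gamma_i(U_i)\;,\nonumber
\end{equation}
where
\begin{equation}
\gamma_i(u)=\ell(Z_i,u-X_i)-\ell(Z_i,E'_i)+\kappa'\alpha_{u,U'_i,Y'_i}(X_i,Y_i)\;.\nonumber
\end{equation}
For fixed $u$, $\gamma_i(u)$ has mean zero over $Z_i$, and it vanishes if $u=U'_i$. With $\gamma_i(\star)=0$, the variables $\gamma_i(L_i)$, $i\in B$, are therefore backward terms. Their sum differs from $\sum_i\gamma_i(U_i)$ by at most $C(|\J|+K_A)$. For $\eta\le\lambda/2$, (\ref{e:count})--(\ref{e:thin}) give
\begin{equation}
N-\tau+cK\le C|\J|+C\eta Q+\zeta\qquad\text{on }\Su^*.\label{e:second}
\end{equation}
Add a large constant multiple of (\ref{e:first}) to (\ref{e:second}) and normalize. The result is $N-\tau+cQ\le C\eta Q+\zeta$, with $c,C$ independent of $\eta$. We now fix $\eta$ small enough, and conclude that
\begin{equation}
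N-\tau+cK\le\zeta\qquad\text{on }\Su^*.\label{e:main}
\end{equation}

\medskip\noindent\emph{Step 6: the variance.} We must also control $\sigma(E')$. Apply Lemma \ref{l:split} with the law $\pi_0$, in the variables $e=-x$ and $z=x-y$. This gives $v(e)-V=\alpha_0(z,e)+\beta_0(z,e)$, where, under $p\times d$, $\alpha_0$ has mean zero given $e$ and $\beta_0$ has mean zero given $z+e$. Put
\begin{equation}
S_\alpha=\frac1{\sqrt n}\sum_i\alpha_0(Z_i,E'_i),\qquad S_\beta=\frac1{\sqrt n}\sum_i\beta_0(Z_i,E'_i),
\qquad\text{so that}\quad|\sigma(E')-\sqrt{nV}|\le\frac{|S_\alpha|+|S_\beta|}{\sqrt V}\;.\nonumber
\end{equation}

Given $(X,Z')$, Hoeffding's lemma gives $\Ex e^{\pm S_\alpha}\le C$. Tilting by $e^{\pm S_\alpha}$ leaves the $Z_i$ independent, with point probabilities at least $c$. By Lemma \ref{l:local}(a), $\Ex[e^{\pm S_\alpha};N\in I]\le C/\sqrt n$. So $|S_\alpha|$ is tame.

For a constant $\Gamma>0$, apply (\ref{e:count}) with $\Omega=Y$, $\K=\emptyset$ and each of the two choices
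\begin{equation}
\bar\mu_i(x)=\nu_i(x)\big(1\pm\Gamma\beta_0(x-Y_i,U_i-x)/\sqrt n\big)\;.\nonumber
\end{equation}
Use $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, and replace $E$ by $E'$ in the resulting sums. This gives $N-\tau+\Gamma|S_\beta|\le CK+\zeta$ on $\Su$, where $C$ does not depend on $\Gamma$ once $n$ is large. A fixed convex combination with (\ref{e:main}) cancels $K$. Taking $\Gamma$ large enough, we obtain $N-\tau+2|t\sigma(E')-\tau|\le\zeta$ on $\Su^*$. If $t\sigma(E')\le N<\tau$, then $|N-\tau|\le|t\sigma(E')-\tau|$. Hence
\begin{equation}
|N-\tau|\le\zeta\qquad\text{on }\Su^*\cap\{N\ge t\sigma(E')\}\;.\label{e:abs}
\end{equation}

\medskip\noindent\emph{Step 7: removing the third run.} Let $s(X)=\Pb(\Su|X)$ and $\psi=\Pb(\Su''|X,Z)$, and consider the event
\begin{equation}
\mathcal T=\Su\cap\Su'\cap\{N\ge t\sigma(E')\}\cap\{s(X)\ge\Phi(t)\}\;,\nonumber
\end{equation}
which is determined by $(X,Z,Z')$. For $j\in\mathbb Z$ let $I_j=[\tau+j,\tau+j+1)$. By (\ref{e:abs}),
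\begin{equation}
\Ex[\psi;\,\mathcal T,\ N\in I_j]\le Ce^{-c_1|j|}/\sqrt n\label{e:weighted}
\end{equation}
for some $c_1>0$. To remove the weight $\psi$, we show that it is rarely small.

Let $\mathsf T_\rho$ be the averaging operator that keeps each coordinate with probability $\rho$ and otherwise redraws it from $p$. Reverse hypercontractivity \cite{mos} states that, for $0<a<1$, $\rho\le(1-a)^2$ and nonnegative $f_1,f_2$ on $(\G^n,p^n)$,
\begin{equation}
\Ex[f_1\,\mathsf T_\rho f_2]\ge(\Ex f_1^a)^{1/a}(\Ex f_2^a)^{1/a}\;.\nonumber
\end{equation}
Take $\rho=\sqrt{1-\eta}$ and $a=1-\sqrt\rho$. Condition on $(X,Z')$ with $s(X)\ge\Phi(t)$. As functions of $Z$, we then have $\psi=\mathsf T_\rho\mathsf T_\rho1_\Su$. Let $\mathcal H=\{\psi\le\delta,\ N\in I\}$. Lemma \ref{l:local}(a), applied to the redrawn coordinates, gives $\mathsf T_\rho1_{\mathcal H}\le C_1/\sqrt n$ everywhere. So $f_1=(\sqrt n/C_1)\mathsf T_\rho1_{\mathcal H}$ takes values in $[0,1]$. Since $\mathsf T_\rho$ is self-adjoint,
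\begin{equation}
\delta\,\Ex f_1\ge\frac{\sqrt n}{C_1}\Ex[1_{\mathcal H}\psi]=\Ex[f_1\,\mathsf T_\rho1_\Su]\ge\big(\Phi(t)\,\Ex f_1\big)^{1/a}\;.\nonumber
\end{equation}
It follows that $\Pb(\mathcal H|X,Z')\le C\delta^{a/(1-a)}/\sqrt n$. Use this with $I=I_j$ and $\delta=e^{-c_1|j|/2}$, and use (\ref{e:weighted}) where $\psi>\delta$. Summing over $j$ gives $\Pb(\mathcal T)\le C/\sqrt n$.

\medskip\noindent\emph{Step 8: conclusion.} By Berry-Esseen,
\begin{equation}
\Pb\big(\Su,\ N\ge t\sigma(E')\mid X,Z'\big)\ge s(X)-\Phi(t)-C/\sqrt n\;.\nonumber
\end{equation}
Where the right side is positive, $\Pb(\Su'|X)=s(X)\ge\Phi(t)$. Therefore
\begin{equation}
\Phi(t)\,\Ex\big(s(X)-\Phi(t)-C/\sqrt n\big)^+\le\Pb(\mathcal T)\le C/\sqrt n\;,\nonumber
\end{equation}
and $\Pb(\Su)=\Ex s(X)\le\Phi(t)+C/\sqrt n$. \hfill$\square$

\begin{corollary}\label{c:main}
Let $p$ be positive and nonuniform, let $D$ be regular, and fix $\epsilon\in(0,1)$. Then
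\begin{equation}
\log M^*(n,\epsilon)=nR+\sqrt{nV}\,\Phi^{-1}(1-\epsilon)+\frac\chi2\log n+O(1)\;,\nonumber
\end{equation}
and some superposition code with success probability at least $1-\epsilon$ uses $\log M^*(n,\epsilon)+O(1)$ nats.
\end{corollary}

\emph{Proof}: For a large constant $C'$, apply Theorem \ref{t:ach} at $t=\Phi^{-1}(1-\epsilon)+C'/\sqrt n$ and Theorem \ref{t:conv} at $t=\Phi^{-1}(1-\epsilon)-C'/\sqrt n$. \hfill$\square$

\subsection{Binary Sources}
Let $\G=GF(2)$, and let $p\in(0,1/2)$ also denote the crossover probability. With $h$ the binary entropy, $F(\delta)=h(p*\delta)-h(\delta)$ and $\lambda=-F'(D)$. If the smaller mass of $\pi$ is $\delta$, then
\begin{equation}
\Psi(\pi)=F(\delta)+\lambda\min(\delta,p)\;.\nonumber
\end{equation}
By strict convexity, $F(\delta)+\lambda\delta>\Psi_0$ unless $\delta=D$. Since $F\ge0$, condition (\ref{e:reg}) holds whenever $\lambda p>\Psi_0$, that is, whenever $F(D)+(p-D)F'(D)<0$. The left side is strictly increasing on $(0,p)$, and its zero is the time-sharing point $D'$ of \cite{wz}. So every $D\in(0,D')$ is regular.

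Here $\chi=0$. For all $0<D<D'$ and $0<\epsilon<1$, Corollary \ref{c:main} reads
\begin{equation}
\log M^*(n,\epsilon)=n\big[h(p*D)-h(D)\big]+\sqrt{np(1-p)}\;\log\frac{1-p*D}{p*D}\;\Phi^{-1}(1-\epsilon)+O(1)\;.\nonumber
\end{equation}
There is no logarithmic term.

\subsection{Nonbinary Sources}
For every positive, nonuniform $p$, all sufficiently small $D>0$ are regular. To see this, note that $\theta$ stays bounded as $D\to0$, so $\lambda\to\infty$ by (\ref{e:kkt}). Comparison with a point mass gives $\Psi_0\le H(p)$. Every rule $\phi$ errs with probability at least $(\min p)(1-\max\pi)$, and $H(\mathsf Y)\ge H(\mathsf X)$. Hence $\Psi(\pi)\le\Psi_0$ forces
\begin{equation}
1-\max\pi\le\frac{H(p)}{\lambda\min p}\;.\nonumber
\end{equation}
For large $\lambda$ the best rule at such a $\pi$ is a constant $u$, and strict convexity then gives $\pi=\pi_u$.

Both values of $\chi$ occur. If $p$ is constant on the nonzero symbols, then $F$ is invariant under their permutations. Its minimizer is the law used in \cite{cap}, and $\chi=0$. In general, as $D\to0$,
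\begin{equation}
\theta(e)-\theta(0)\to\sum_zp(z)\log\frac{p(z)}{p(z+e)}\;.\nonumber
\end{equation}
If these limits are not all equal for $e\ne0$, then $\chi=1$ for all small $D$. An example is $\G=GF(2)^2$ with two independent noise bits of the same crossover probability in $(0,1/2)$: the limit for $e=11$ is twice that for $e=01$. In such cases $R$ is strictly below the rate of \cite{cap}, and the optimal length contains the term $\frac12\log n$.

\section{Implementation Issues}\label{s:issues}
At a regular distortion, Corollary \ref{c:main} shows that nesting the two codes, or abandoning the sum structure altogether, can save only a bounded number of bits per block. This bound depends on $p$, $D$ and $\epsilon$, and we have not tried to make it small.

Our scheme departs from \cite{cap} in two ways. First, the encoder constrains $\sum_i\theta(E_i)$ as well as the weight of the quantization error. When $\chi=1$ these are two distinct constraints, which accounts for the extra $\frac12\log n$. Second, the encoder prefers early codewords of $\mathcal C_0$, and the metric (\ref{e:metric}) exploits this preference. A block that is hard to cover then receives a late codeword and a slightly larger probability of decoding error. Covering failures thus become exponentially rare without enlarging $\mathcal C_1$.

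Both the encoder and the decoder search exhaustively. Our results concern message length only, and we make no claim that this length can be reached in polynomial time.

\section{Conclusion}\label{s:concl}
We studied superposition coding for uniform side information and positive, nonuniform additive noise on a finite abelian group, under Hamming distortion. At every regular distortion and fixed excess-distortion probability, we found the optimal Wyner-Ziv message length up to a bounded term and showed that two independent codes attain it. This covers all small positive distortions for every such noise, and all positive distortions below the time-sharing point for binary sources. The same precision in the time-sharing range and in the Gaussian case remains to be obtained.

\end{document}
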